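# ON THE EXACT COST OF ARBITRARY DEPENDENCE IN CLOSED TESTING FOR THE GENERALIZED FAMILYWISE ERROR RATE

Claude

*Autonomous unpublished manuscript*

The closure principle of Guo and Rao controls the $k$-FWER, the probability of at least $k$ false rejections, provided that every local test has level $\alpha$. For Simes local tests and arbitrarily dependent $p$-values, this proviso forces a correction that grows like the logarithm of the number of hypotheses. We replace it by a necessary and sufficient condition and determine the correction that is really needed. For the generalized Hommel procedure it is $e=2.718\ldots$, whatever $k$ may be. The harmonic correction can be capped at $e$, and at no smaller number, which uniformly improves Hommel's procedure for arbitrary dependence. For the closure of the full Simes test, the sharp correction is an explicit constant $\gamma_k=\log k+O(1)$. Consequently, a single procedure of level $\alpha$ makes every rejection made by any symmetric procedure of level $\alpha/\gamma_k$. No procedure achieves this with a smaller constant when the number of hypotheses is large.

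**1. Introduction.** Suppose that $n$ null hypotheses are to be tested from $p$-values whose joint distribution is unknown. When $n$ is large and a few mistakes are acceptable, a natural requirement is that $k$ or more true hypotheses be rejected with probability at most $\alpha$. This probability is the $k$-FWER, and for $k=1$ it is the familywise error rate (FWER).

Several procedures meet this requirement under arbitrary dependence. Hommel and Hoffmann (1987) and Lehmann and Romano (2005) gave a stepdown procedure. Romano and Shaikh (2006) found the worst-case $k$-FWER of every stepup procedure. In particular, they showed that dependence inflates the FWER of the procedure of Hochberg (1988) by a factor of at most about $2.13$. Guo and Rao (2008, Theorem 3.1) unified these constructions by extending the closure principle of Marcus et al. (1976) to the $k$-FWER. Their Theorem 5.1 identifies the resulting procedures with generalizations of the procedure of Hommel (1988). More flexible forms of closure are given by Genovese and Wasserman (2006), Goeman and Solari (2011) and Guo and He (2026), and admissibility is studied by Goeman et al. (2021).

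All these closure theorems require local tests of level $\alpha$. Under arbitrary dependence, the test of Simes (1986) for $j$ hypotheses must therefore be run at level $\alpha/C_j$, where $C_j=\sum_{l\le j}1/l$ (Hommel, 1983). Its closure is the procedure of Hommel (1986). Vovk et al. (2022) improved the corrected test by their grid harmonic test, which still makes no use of $p$-values above $\alpha/C_j$. They also proved that the uncorrected Simes test is the envelope of all symmetric $p$-merging tests. For a single intersection hypothesis, a factor of order $\log n$ is thus the unavoidable price of competing with every valid symmetric test.

In this paper we show that, for the $k$-FWER, this price does not grow with $n$, and we compute it. The generalized Hommel procedure with Simes critical values at nominal level $a$ has $k$-FWER below $ea$ under any dependence. For $k=1$ this is a statement about the usual procedure of Hommel (1988). If the local tests also use the $k-1$ smallest $p$-values, the closed procedure is the envelope of all symmetric procedures of level $a$. Its $k$-FWER is then below $\gamma_ka$, where $\gamma_1=e$, $\gamma_2\approx3.27$, $\gamma_3\approx3.62$ and $C_k+1.65<\gamma_k<C_k+2$. All these constants are sharp. We also show that the correction required by the theorem of Guo and Rao may be replaced by its minimum with $e$. To our knowledge, neither these constants nor this uniform improvement has appeared in the literature.

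Section 2 fixes the notation. Section 3 gives the exact form of the closure principle and the envelope property. The sharp constants are obtained in Section 4, and the uniform improvement in Section 5. Section 6 discusses the scope of the results.

**2. Basic Setting.** Let $P_1,\ldots,P_n\in[0,1]$ be $p$-values for $H_1,\ldots,H_n$, and let $I_0$ index the true hypotheses. We assume only that

$$(2.1)\qquad \Pr\{P_i\le u\}\le u,\qquad i\in I_0,\quad 0\le u\le1 .$$

Fix $1\le k\le n$ and let $V$ be the number of true hypotheses rejected. A procedure *has level* $\alpha$ if $\Pr\{V\ge k\}\le\alpha$ for every $I_0$ and every joint distribution satisfying (2.1). Levels of local tests are also understood under arbitrary dependence. Throughout, $a,\alpha\in(0,1)$. We put $m=|I_0|$ and assume $m\ge k$, since otherwise $V<k$. The ordered $p$-values of the true hypotheses form the vector $Q=(Q_1,\ldots,Q_m)$.

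Rank the hypotheses so that $P_{(1)}\le\cdots\le P_{(n)}$, breaking ties in favour of the smaller index. A procedure is *symmetric* if it rejects $H_{(1)},\ldots,H_{(R)}$, where $R$ is a Borel function of the ordered $p$-values. Stepdown, stepup and generalized Hommel procedures are all symmetric. One procedure *dominates* another if it always rejects every hypothesis that the other rejects.

We use two standard facts. First, let $f:[0,\infty)\to[0,\infty)$ be nonincreasing and put $x_l=Q_l/a$. By (2.1), $\mathrm Ef(P_i/a)\le a\int_0^\infty f$ for $i\in I_0$. Hence, for any event $D$,

$$(2.2)\qquad \sum_{l=1}^m f(x_l)\ge1\ \text{ on } D\quad\Longrightarrow\quad \Pr(D)\le am\int_0^\infty f(x)\,dx .$$

This is the calibration method studied by Vovk et al. (2022). Second, Lemma 3.1 of Lehmann and Romano (2005), which extends Hommel (1983), gives

$$(2.3)\qquad \Pr\{Q_l\le la/m\ \text{ for some } r\le l\le m\}\le a(1+C_m-C_r)$$

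for $1\le r\le m$. Equality is attainable whenever the right side is at most one.

**3. Exact Closure Principle.** For $k\le j\le n$, let $B_j$ be a Borel set of ordered vectors in $[0,1]^j$. The local test of $H_I=\bigcap_{i\in I}H_i$ rejects when the ordered $p$-values of $I$ lie in $B_{|I|}$. We take the local tests to be monotone, meaning that lowering $p$-values preserves rejection. The main examples are

$$(3.1)\qquad B_j=\{q:\ q_l\le\alpha_{l,j}\ \text{ for some } r\le l\le j\},$$

where $1\le r\le k$ is fixed. Guo and Rao use $r=k$.

The *closed testing procedure* rejects $H_{(1)},\ldots,H_{(R)}$. Here $R$ is the largest $t\in\{k-1,\ldots,n\}$ such that $H_I$ is locally rejected whenever $I$ contains at least $k$ of the $t$ most significant hypotheses. This is the $k$-FWER procedure implied by the bounds of Goeman and Solari (2011), called ordered-prefix selection by Guo and He (2026).

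Let $t\ge k$, and consider the sets of size $j$ containing at least $k$ of the ranks $1,\ldots,t$. The $l$th smallest rank in such a set is at most

$$(3.2)\qquad \min(t-k,\,n-j)+l\quad(l\le k),\qquad\qquad n-j+l\quad(l>k).$$

The ranks (3.2) themselves form such a set, which we call *extremal*. By monotonicity, $R\ge t$ if and only if the extremal set of each size is locally rejected; compare Dobriban (2020). Every extremal set contains the rank $t$. So, for the tests (3.1) with $r=k$ and in the absence of ties, our procedure is that of Guo and Rao.

For an ordered vector $q$ of length $m$, put

$$q^{[j]}=\begin{cases}(q_1,\ldots,q_k,\ q_{m-j+k+1},\ldots,q_m),&k\le j\le m,\\ (0,\ldots,0,\ q_1,\ldots,q_m),&m<j\le n,\end{cases}$$

where there are $j-m$ zeros in the second line. Define

$$E_m=\{q:\ q^{[j]}\in B_j\ \text{ for all } k\le j\le n\}.$$

THEOREM 3.1. *For a closed testing procedure with monotone local tests, the following statements hold.*

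*(i) If $V\ge k$, then $Q\in E_m$. The converse is true when all false hypotheses have $p$-value zero.*

*(ii) The procedure has level $\alpha$ if and only if $\Pr\{Q\in E_m\}\le\alpha$ for every $k\le m\le n$ and every distribution satisfying (2.1).*

PROOF. (i) If $V\ge k$, the $k$ most significant true hypotheses are rejected, so every intersection containing them is locally rejected. For $j\le m$, adjoin to them the $j-k$ least significant true hypotheses. This gives $Q^{[j]}\in B_j$. For $j>m$, adjoin any $j-m$ false hypotheses to $I_0$ and lower their $p$-values to zero. Again $Q^{[j]}\in B_j$.

Conversely, suppose that the false hypotheses have $p$-value zero, and let $t=n-m+k$. The extremal set of size $j$ then has the $p$-values $Q^{[j]}$. Thus $Q\in E_m$ implies $R\ge n-m+k$, and so $V\ge k$.

(ii) This follows from (i). □

Since $E_m\subseteq B_m$, level $\alpha$ local tests are sufficient, as Guo and Rao proved. The ideas in Theorem 3.1 are familiar. Passing from $B_m$ to $E_m$ is a $k$-FWER version of the consonant reduction discussed by Romano et al. (2011), and the configuration with zeros is the one used by Romano and Shaikh (2006). The work of this paper lies in evaluating $\Pr\{Q\in E_m\}$.

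DEFINITION 3.1. *The closed Simes procedure $\mathrm{CS}_r(a)$ is the closed testing procedure with the local tests (3.1) and $\alpha_{l,j}=la/j$.*

REMARK 3.1. Whenever $\alpha_{l,j}$ is nonincreasing in $j$, the shortcuts of Guo and Rao (2008) and Goeman et al. (2019) take the following form. Let $h\ge k$ be the largest $j$ for which the set of the $j$ largest $p$-values is not locally rejected. If there is no such $j$, then $R=n$. Otherwise

$$R=\max\Big\{k-1,\ \max_{r\le i\le k}\big(k-i+\#\{l:P_l\le\alpha_{i,h}\}\big)\Big\}.$$

Indeed, all sets larger than $h$ are locally rejected. By (3.2), the extremal set of size $h$ can be rejected only if $P_{(t-k+i)}\le\alpha_{i,h}$ for some $r\le i\le k$. That inequality in turn rejects all extremal sets of size at most $h$. In particular, $\mathrm{CS}_k(a)$ is the generalized Hommel procedure with Simes critical values.

The next result explains why the cases $r=1$ and $r=k$ matter. Its proof adapts the permutation argument of Vovk et al. (2022, Theorem 3.1).

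THEOREM 3.2. *For every vector of $p$-values, the following statements hold.*

*(i) The number of rejections of $\mathrm{CS}_1(a)$ is the largest number made by any symmetric procedure of level $a$.*

*(ii) The number of rejections of $\mathrm{CS}_k(a)$ is the largest number made by any closed testing procedure whose local tests have level $a$ and the form (3.1) with $r=k$.*

PROOF. Let $q$ be an ordered vector of length $j$, and put $b(q)=\min_l jq_l/l\le1$. Let $\pi_q$ be the distribution that gives a uniformly random permutation of $q$ with probability $b(q)$, and $(1,\ldots,1)$ otherwise. Its margins satisfy (2.1): if $u<1$ and exactly $l\ge1$ entries of $q$ are at most $u$, the marginal probability of $[0,u]$ is $b(q)l/j\le q_l\le u$.

Suppose that, at some vector $p$, a symmetric procedure of level $a$ rejects at least $k$ members of a set $I$ of size $j$. Let $q$ be the ordered $p$-values of $I$. Take $H_1,\ldots,H_j$ to be true, with distribution $\pi_q$, and give the false hypotheses the fixed values $p_i$, $i\notin I$. With probability at least $b(q)$, the ordered values of the true hypotheses are $q$, and $R$ is the same as at $p$. Ties now favour the true hypotheses, so $V\ge k$ on this event. Hence $b(q)\le a$, which says that the Simes test rejects $H_I$. Thus $\mathrm{CS}_1(a)$ dominates the procedure.

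Next, suppose that a level $a$ test (3.1) with $r=k$ rejects $q$. It also rejects the vector $q'$ obtained by raising $q_1,\ldots,q_{k-1}$ to $q_k$. Using $\pi_{q'}$ we get $b(q')\le a$, so $q_l\le la/j$ for some $l\ge k$. Thus $\mathrm{CS}_k(a)$ dominates every procedure in (ii).

Finally, fix $p$ and let $t$ be the number of rejections of $\mathrm{CS}_r(a)$. We may assume $t\ge k$. For each $j$, choose an index $l_j\ge r$ at which the extremal set of size $j$ meets its Simes critical value. The tests $\{q_{l_j}\le l_ja/j\}$ of Rüger (1978) have level $a$ by Markov's inequality. They can be put in the form (3.1), without changing their level, by using the critical value $0$ below $l_j$ and $l_ja/j$ from $l_j$ on. Their closure has level $a$ and makes at least $t$ rejections at $p$. □

For $k\ge2$ the two envelopes differ. At $p=(0,1,\ldots,1)$, for example, $\mathrm{CS}_1(a)$ rejects $k$ hypotheses, while $\mathrm{CS}_k(a')$ rejects only $k-1$ for every $a'<1$.

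**4. Closed Simes Procedure.** We first define the constants. Fix $1\le r\le k$ and let

$$\nu(y)=1+\#\{i:\ r\le i<k,\ y<1/(i+1)\}.$$

Let $\theta(t)$, $t\ge1$, be the continuous, piecewise smooth solution of

$$(4.1)\qquad \theta'(t)=-\frac{t-\theta(t)}{t\,\nu(\theta(t))},\qquad\theta(1)=1 .$$

The solution is explicit. It starts as $t(1-\log t)$. On each later interval where $\nu\ge2$ is constant, it equals $ct^{1/\nu}-t/(\nu-1)$, with $c$ fixed by continuity. Since $\theta'\le-(1-1/t)/k$, it decreases strictly and has a unique zero. We call this zero $\gamma_{k,r}$, and we write $\gamma_k=\gamma_{k,1}$.

The following is the main result of the paper.

THEOREM 4.1. *Let $W_n$ be the supremum of the $k$-FWER of $\mathrm{CS}_r(a)$ over all $I_0$ and all distributions satisfying (2.1).*

*(i) For every $n\ge k$, $\ W_n\le\{\gamma_{k,r}-(r-\tfrac12)/n\}\,a<\gamma_{k,r}\,a$.*

*(ii) As $n\to\infty$, $\ W_n\to\min(1,\gamma_{k,r}\,a)$.*

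*(iii) For every $k$, $\ \gamma_{k,k}=e$ and $C_k+1.65<\gamma_k<C_k+2$.*

It is easy to see why some bound free of $n$ should exist. If $m\ge2k$ and $Q\in E_m$, the test of size $\lceil m/2\rceil$ must reject. Then either $Q_i\le2ia/m$ for some $i\le k$, or more than half of the $Q_l$ are at most $a$. The exact constant requires using all sizes together. Section 4.1 constructs the functions that do this, Section 4.2 turns them into a bound, and Section 4.3 gives a matching distribution.

4.1. *The extremal functions.* In this section we write $\gamma=\gamma_{k,r}$.

LEMMA 4.1. *There exist*

- *numbers $s_r,\ldots,s_k>1$, of which $s_k$ is the largest;*
- *a continuous nondecreasing $G:[0,\infty)\to[0,1]$, which vanishes exactly on $[0,1]$ and equals one on $[s_k,\infty)$;*
- *a continuous, piecewise smooth, decreasing bijection $z:[1,s_k]\to[0,1]$;*
- *a continuous increasing $F:[0,1]\to[1,\gamma]$;*

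*with the following properties, where $N(s)=\#\{i:s_i>s\}$.*

*(a) $(1-\zeta/s)F(\zeta)\ge G(s)$ for all $0\le\zeta\le1$ and $s\ge1$.*

*(b) $z'(s)=-N(s)\{1-z(s)/s\}$, except at finitely many points.*

*(c) $is_i<i+1$ for $r\le i<k$. The intervals $U_r=(0,rs_r]$ and $U_i=((i-1)s_{i-1},\,is_i]$, $r<i\le k$, have lengths satisfying $\sum_{i=r}^k|U_i|/i=\gamma$.*

*(d) The function $g(u)=\max_{r\le i\le k}\{1-G(u/i)\}/i$ satisfies $\int_0^\infty g+\int_0^1F=\gamma$.*

*When $r=k$, we have $s_k=e$, $\ G(s)=e\log(s)/s$ on $[1,e]$, and $\int_0^1F=e/2$.*

PROOF. The map

$$t\mapsto\exp\int_t^\gamma\frac{d\tau}{\tau\,\nu(\theta(\tau))}$$

is a decreasing bijection from $[1,\gamma]$ onto an interval, which we denote by $[1,s_k]$. Let $\Phi$ be its inverse. On $[1,s_k]$ set

$$G=\theta\circ\Phi,\qquad z(s)=s\{1-G(s)/\Phi(s)\}.$$

Then $\Phi$ decreases from $\gamma$ to $1$, $G$ increases strictly from $0$ to $1$, $z(1)=1$ and $z(s_k)=0$. Extend $G$ by $0$ to the left and by $1$ to the right. For $r\le i<k$, define $s_i$ by $G(s_i)=1/(i+1)$, so that $N=\nu(G)$ on $[1,s_k)$. Away from the points $s_i$, the definition of $\Phi$ and (4.1) give

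$$(4.2)\qquad s\Phi'=-N\Phi,\qquad (sG)'=\Phi,\qquad (z\Phi)'=(s\Phi-sG)'=s\Phi' .$$

Hence $z'=(s-z)\Phi'/\Phi=-N(1-z/s)=-NG/\Phi$. This proves (b) and shows that $z$ is strictly decreasing. Define $F$ by $F(z(s))=\Phi(s)$.

For (a), fix $s\ge1$. By (4.2), the function $v\mapsto\{1-z(v)/s\}\Phi(v)$ has derivative $\Phi'(v)(1-v/s)$. Its minimum over $[1,s_k]$ is therefore attained at $v=\min(s,s_k)$, where its value is $G(s)$.

For (c), we have $s_iG(s_i)=\int_1^{s_i}\Phi>s_i-1$. When $i<k$ this says $is_i<i+1$. Moreover,

$$\sum_{i=r}^k\frac{|U_i|}i=s_k+\sum_{i=r}^{k-1}\frac{s_i}{i+1}=\sum_{i=r}^ks_iG(s_i)=\int_1^{s_k}N\Phi=-\big[z\Phi\big]_1^{s_k}=\gamma .$$

For (d), the function $s\{1-G(s)\}$ increases on $[0,1]$. It has derivative $1-\Phi\le0$ on $[1,s_k]$ and vanishes afterwards. Its value at $s=u/i$, divided by $u$, is the $i$th term in the definition of $g(u)$. So the maximum is attained at $i=r$ if $u\le r$, at $i=k$ if $u\ge k$, and at $i$ or $i+1$ if $r\le i\le u\le i+1\le k$. In the last case the candidates are $\{1-G(u/i)\}/i$ and $1/(i+1)$, and the first is at least the second exactly when $u\le is_i$. Thus $g(u)=\{1-G(u/i)\}/i$ on $U_i$, and $g=0$ beyond $ks_k$. Consequently,

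$$\int_0^\infty g=\sum_{i=r}^k\Big(\frac{|U_i|}i-\int_1^{s_i}G\Big)=\gamma-\int_1^{s_k}NG,\qquad \int_0^1F=-\int_1^{s_k}\Phi z'=\int_1^{s_k}NG .$$

Adding these gives (d). If $r=k$, then $\nu\equiv1$, $\gamma=e$ and $\Phi(s)=e/s$, and the last assertions follow. □

4.2. *The upper bound.* The next lemma allows the smaller local tests to be ignored, which will be needed in Section 5.

LEMMA 4.2. *Let $K$ be an integer with $k-1\le K<m$. Let $D$ be the event that, for every $K<j\le m$, there is an $l\in\{r,\ldots,j\}$ with $Q^{[j]}_l\le la/j$. Put $\lambda=1$ if $K=k-1$, and $\lambda=G(m/K)$ otherwise. Then*

$$\Pr(D)\le a\Big\{\int_0^\infty g_\lambda+\frac1\lambda\Big(\int_0^1F-\frac{r-1/2}m\Big)\Big\},\qquad g_\lambda(u)=\max_{r\le i\le k}\frac{\{1-G(u/i)/\lambda\}_+}{i}.$$

PROOF. For $1/m\le x\le1$, put

$$v=1-x,\qquad \zeta=\frac v{1-v/m},\qquad \tilde F(x)=\frac{F(\zeta)}{1-v/m}.$$

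Here $\zeta\le1$ because $v\le1-1/m$. Set $\tilde F(x)=\tilde F(1/m)$ for $x<1/m$, and $\tilde F(x)=0$ for $x>1$. Both $\tilde F$ and $g_\lambda$ are nonincreasing. We apply (2.2) to

$$f(x)=\min\Big\{\frac1r,\ g_\lambda(mx)+\frac{\tilde F(x)}{\lambda m}\Big\}.$$

We first show that $\sum_lf(x_l)\ge1$ on $D$. Let $\sigma=\min_{r\le i\le k}mx_i/i$, and let $i$ attain this minimum. If $\sigma\le1$ or $f(x_i)=1/r$, then $f(x_i)\ge1/i$, and the first $i$ terms already sum to at least one. So assume $\sigma>1$ and $f(x_i)<1/r$.

Let $j=1+\max(K,\lfloor m/\sigma\rfloor)$, so that $K<j\le m$. For $r\le l\le k$ we have $x_l\ge l\sigma/m>l/j$. On $D$ there is therefore an $l$ with $k<l\le j$ such that

$$x_b\le y,\qquad\text{where } y=l/j\ \text{ and }\ b=m-j+l .$$

In particular $j>k$. Let $v$ and $\zeta$ correspond to $y$, and put $s=m/(j-1)$. Then $b/m=1-jv/m=1-v/m-v/s$. By Lemma 4.1(a),

$$\frac bm\tilde F(y)=\Big(1-\frac\zeta s\Big)F(\zeta)\ge G(s)\ge\min\{G(\sigma),\lambda\}.$$

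The last inequality holds because either $j-1=\lfloor m/\sigma\rfloor$ and $s\ge\sigma$, or $j-1=K\ge k$ and $G(s)=\lambda$. Since $x_i\le y$ and $f(x_i)<1/r$, the truncation at $1/r$ is inactive at both points. Hence

$$\sum_{l=1}^m f(x_l)\ge if(x_i)+(b-i)f(y)\ge ig_\lambda(mx_i)+\frac{b\tilde F(y)}{\lambda m}\ge\Big(1-\frac{G(\sigma)}\lambda\Big)_++\min\Big\{\frac{G(\sigma)}\lambda,1\Big\}=1 .$$

It remains to integrate $f$. On $[0,r/m]$ we have $f(x)=1/r=g_\lambda(mx)$, so

$$m\int_0^\infty f\le\int_0^\infty g_\lambda+\frac1\lambda\int_{r/m}^1\tilde F .$$

Put $v_0=1-r/m$. Using $F\ge1$ and $d\zeta/dv=(1-v/m)^{-2}\ge(1-v/m)^{-1}$, we obtain

$$\int_{r/m}^1\tilde F=\int_0^{v_0}\frac{F(\zeta)-1}{1-v/m}\,dv+\int_0^{v_0}\frac{dv}{1-v/m}\le\int_0^1(F-1)+v_0+\frac{v_0^2}{2(m-v_0)} .$$

The last term is at most $1/(2m)$, because $v_0(mv_0+1)\le m$. So the right side is at most $\int_0^1F-(r-\frac12)/m$, as required. □

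4.3. *Sharpness and consequences.*

PROOF OF THEOREM 4.1. (i) By Theorem 3.1, $\{V\ge k\}$ is contained in the event $D$ of Lemma 4.2 with $K=k-1$. Now use Lemma 4.1(d) and $m\le n$.

(ii) Since $W_n$ is nondecreasing in $a$, it suffices to treat the case $\gamma a\le1$. Fix $0<\eta<\min_is_i-1$ and put $y_0=1-z(1+\eta)>0$. Take $n$ so large that

$$ks_k/n\le y_0\qquad\text{and}\qquad n\eta/(1+\eta)\ge k ,$$

and let all $n$ hypotheses be true.

Draw $u$ from the subprobability density that equals $a/i$ on $U_i\setminus(i,\,i(1+\eta)]$, for $r\le i\le k$. By Lemma 4.1(c), its total mass is $a\{\gamma-(k-r+1)\eta\}$. With the remaining probability, set all $p$-values equal to one. If $u\in U_i$ is drawn, put $s=u/i$ and form a vector as follows:

- $i$ entries equal $au/n$;
- if $s>1$, a further $n-t-i$ entries equal $a\{1-z(s)\}$, where $t=\lfloor nz(s)/s\rfloor$;
- all other entries equal one.

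If $s>1$, then $s>1+\eta$, and the choice of $n$ ensures that $n-t-i\ge0$ and $u/n\le y_0\le1-z(s)$. Finally, permute the entries uniformly at random.

We check (2.1). Let $0\le x<1/a$. The entries of the first kind contribute at most $a\min(x,ks_k/n)\le a\min(x,y_0)$ to $\Pr\{P_1\le ax\}$. The entries of the second kind make up a fraction at most $1-z(s)/s$ of the vector. By Lemma 4.1(b), they contribute at most

$$a\int_{1+\eta}^{s_k}\mathbf 1\{1-z(s)\le x\}\,N(s)\Big(1-\frac{z(s)}s\Big)ds\le a(x-y_0)_+ .$$

The two contributions sum to at most $ax$.

Next we check that $Q\in E_n$ whenever some $u$ is drawn. Let $k\le j\le n$. If $j\le n/s$, then $Q^{[j]}_i=ais/n\le ia/j$. If $j>n/s$, then $s>1$ and $t\le jz(s)$. The index $l=j-t$ then satisfies

$$l\ge j\{1-z(s)\}>ny_0/s_k\ge k ,$$

and so $Q^{[j]}_l=Q_{n-t}\le a\{1-z(s)\}\le la/j$.

By Theorem 3.1, $W_n\ge a(\gamma-k\eta)$ for all large $n$. Let $\eta\downarrow0$ and use (i).

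(iii) If $r=k$, then $\theta(t)=t(1-\log t)$ throughout, so $\gamma_{k,k}=e$. This also settles $k=1$. Now let $r=1$ and $k\ge2$. Then $\theta$ reaches $1/2$ at the root $t_1\in(2.15,2.16)$ of $t(1-\log t)=1/2$. Regarding $t$ as a function of $\theta$ in (4.1) gives

$$\gamma_k-t_1=\int_0^{1/2}\nu(\theta)\,d\theta+\int_0^{1/2}\frac{\theta\,\nu(\theta)}{t-\theta}\,d\theta .$$

The first integral equals $C_k-1/2$. The second lies in $(0,0.31)$, because $\theta\nu(\theta)\le1$ and $t-\theta>1.65$. □

For example, the explicit solution of (4.1) gives $\gamma_2=t_1+1+1/(4t_1)\approx3.27$. Together with Theorem 3.2, the theorem yields a comparison with all symmetric procedures at once.

COROLLARY 4.1. *(i) For every $n$, the procedure $\mathrm{CS}_1(\alpha/\gamma_k)$ has level $\alpha$ and dominates every symmetric procedure of level $\alpha/\gamma_k$.*

*(ii) Let $1\le c<\gamma_k$. For all large $n$, no procedure of level $\alpha$, symmetric or not, dominates every symmetric procedure of level $\alpha/c$.*

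*(iii) Both statements hold with $\mathrm{CS}_k$ and $e$ in place of $\mathrm{CS}_1$ and $\gamma_k$, if the competitors are the procedures of Theorem 3.2(ii), with $a=\alpha/e$ and $a=\alpha/c$ respectively.*

PROOF. Part (i) follows from Theorems 3.2 and 4.1(i). By Theorem 3.2, a procedure dominating all the competitors in (ii) dominates $\mathrm{CS}_1(\alpha/c)$. The worst-case $k$-FWER of the latter tends to $\min(1,\gamma_k\alpha/c)>\alpha$. The same argument proves (iii). □

Equivalently, choosing among all symmetric procedures of level $a$ after seeing the data leaves the $k$-FWER below $\gamma_ka$, and this factor cannot be reduced.

REMARK 4.1. The standard procedures do not have the property in Corollary 4.1(i) for any constant. Take $k=1$ and let all $p$-values equal $a$, so that $\mathrm{CS}_1(a)$ rejects everything. The level $\alpha$ stepdown procedure rejects nothing unless $\alpha/a\ge n$. The procedure of Hommel (1986) and the closure of the grid harmonic test reject nothing unless $\alpha/a\ge C_n$.

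For Hochberg's procedure, let $n\ge4$ and $t=\lfloor\sqrt n\rfloor$. Take one $p$-value equal to $a/(2t)$, $t$ of them equal to one, and the rest equal to $a/2$. Then $\mathrm{CS}_1(a)$ rejects $H_{(1)}$. Hochberg's procedure, even without its dependence correction, rejects nothing unless $\alpha/a\ge\sqrt n/2$.

**5. Generalized Hommel Procedure.** From now on $r=k$, and we write $L_j=1+C_j-C_k$. By the sharpness of (2.3), the largest critical values proportional to $l$ that the theorem of Guo and Rao allows are

$$(5.1)\qquad \alpha_{l,j}=\frac{l\alpha}{jL_j},\qquad k\le l\le j\le n .$$

For $k=1$ these give the procedure of Hommel (1986). Theorem 4.1 permits $e$ in place of $L_j$, which is a gain for large $j$ but a loss for small $j$. We now show that the better of the two may be used at every size.

THEOREM 5.1. *Consider the generalized Hommel procedure with the critical values*

$$(5.2)\qquad \alpha_{l,j}=\frac{l\alpha}{j\,\min(L_j,e)},\qquad k\le l\le j\le n .$$

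*(i) It controls the $k$-FWER at level $\alpha$ under arbitrary dependence, for all $k$ and $n$.*

*(ii) It dominates the procedure (5.1), strictly so when $L_n>e$.*

*(iii) If $e$ in (5.2) is replaced by any $c\in[1,e)$, then (i) fails for all large $n$.*

PROOF. (i) Let $K$ be the largest integer with $L_K\le e$. We first note that

$$(5.3)\qquad 5k+3\le K\le16k-8 .$$

For $k=1$ we have $K=8$, since $C_8=761/280<e<C_9$. For $k\ge2$, comparison with integrals gives

$$C_{5k+3}-C_k\le\log\frac{5k+7/2}{k+1/2}\le\log5.4<e-1,\qquad C_{16k-7}-C_k\ge\log\frac{16k-6}{k+1}\ge\log\frac{26}3>e-1 .$$

By Theorem 3.1, we must show that $\Pr\{Q\in E_m\}\le\alpha$. For $m\le K$ this follows from $E_m\subseteq B_m$ and (2.3). Two cases remain.

*Case 1: $m>2K$.* The event $\{Q\in E_m\}$ is contained in the event $D$ of Lemma 4.2 with $a=\alpha/e$. If $m\ge eK$, then $\lambda=1$, and the bound is less than $ea=\alpha$.

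Otherwise put $w=\log(m/K)\in(\log2,1)$. The formulas for $r=k$ in Lemma 4.1 give $\lambda=we^{1-w}$ and $\int g_\lambda=e^w-ew^2/(2\lambda)$. The bound in Lemma 4.2 is therefore

$$a\Big\{e+\frac1w\Big(\psi(w)-\frac{k-1/2}{eK}\Big)\Big\},\qquad \psi(w)=\tfrac12e^w(1+2w-w^2)-ew .$$

The derivative $\psi'(w)=e^w(3-w^2)/2-e$ increases on $[0,1]$ and vanishes at $1$, so $\psi$ decreases on $[0,1]$. By (5.3),

$$\psi(w)\le\psi(\log2)<0.022<\frac1{16e}\le\frac{k-1/2}{eK}.$$

The bound is again less than $\alpha$.

*Case 2: $K<m\le2K$.* Put $a=\alpha/L_K$, $d=m-K$ and $M=1/(k+1+d)$. For $j\ge K$, the critical values (5.2) are at most $la/j$. We apply (2.2) to the nonincreasing function

$$f(x)=\begin{cases}1/k,&0\le x\le k/m,\\ (k+j-K)M/k,&k/j<x\le k/(j-1),\quad K<j\le m,\\ 1/(l+d),&(l-1)/K<x\le l/K,\quad k<l\le K,\\ 0,&x>1.\end{cases}$$

Let $Q\in E_m$. If $x_k\le k/m$, then $\sum_i f(x_i)\ge1$. If $x_k>k/K$, the test of size $K$ gives $x_{l+d}\le l/K$ for some $l>k$, with the same conclusion.

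Otherwise $k/j<x_k\le k/(j-1)$ for some $K<j\le m$. The test of size $j$ then gives $x_{m-j+l}\le l/j$ for some $k<l\le j$. Since $l/j\le\min(l/K,1)$, we have $f(l/j)\ge1/(l+d)$. Hence

$$\sum_i f(x_i)\ge(k+j-K)M+\frac{m-j+l-k}{l+d}=1+(k+j-K)\Big(M-\frac1{l+d}\Big)\ge1 .$$

It remains to prove that $m\int f\le L_K$. We have

$$m\int_0^\infty f=1+M\sum_{j=K+1}^m(k+j-K)\frac m{j(j-1)}+\frac mK\sum_{l=k+1}^K\frac1{l+d}.$$

The weights $m/\{j(j-1)\}$ decrease in $j$ and sum to $d/K$. By Chebyshev's sum inequality, the middle term is at most $(d/K)M\{k+(d+1)/2\}$. Also,

$$\frac m{K(l+d)}=\frac1l-\frac dK\cdot\frac{K-l}{l(l+d)} .$$

So it suffices to show that

$$(5.4)\qquad k+\frac{d+1}2\le\sum_{l=k+1}^K\frac{(K-l)(k+1+d)}{l(l+d)},\qquad0\le d\le K .$$

The left side is linear in $d$ and the right side is concave, so only the endpoints need checking. Let

$$\varphi(x)=\frac{K-x}{x(K+x)},\qquad T=\sum_{l=k+1}^K\varphi(l).$$

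At $d=0$, the right side of (5.4) is at least $2(k+1)T$. At $d=K$ it equals $(k+1+K)T$, while the left side is at most $\frac7{12}(k+1+K)$ by (5.3). Both endpoints are thus covered if $T\ge7/12$.

As $T$ increases with $K$, we may take $K=5k+3$ in proving this. The function $\varphi(x)=1/x-2/(K+x)$ is convex on $(0,K]$ and vanishes at $K$. Hence

$$T\ge\tfrac12\varphi(k+1)+\int_{k+1}^K\varphi .$$

Furthermore, $\varphi(K/5)=2/\{3(k+3/5)\}$ and $\varphi(k+1)\ge3/\{5(k+1)\}$, so $\varphi(K/5)\le\frac32\varphi(k+1)$. By convexity,

$$\int_{K/5}^{k+1}\varphi\le\tfrac15\{\varphi(K/5)+\varphi(k+1)\}\le\tfrac12\varphi(k+1).$$

Therefore $T\ge\int_{K/5}^K\varphi=\log(9/5)>7/12$. This completes the proof of (i).

(ii) The values (5.2) are at least those in (5.1). Suppose that $L_n>e$ and all $p$-values equal $\alpha/e$. Then (5.2) rejects all $n$ hypotheses, while (5.1) rejects only $k-1$.

(iii) The modified procedure dominates $\mathrm{CS}_k(\alpha/c)$. By Theorem 4.1, the worst-case $k$-FWER of the latter tends to $\min(1,e\alpha/c)>\alpha$. □

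For $j>K$, the local tests in Theorem 5.1 have worst-case Type I error $\min(1,\alpha L_j/e)$. This exceeds $\alpha$ and eventually equals one, so the hypothesis of the theorem of Guo and Rao fails. The procedure is computed by the same shortcut as before. For $k=1$, its critical values exceed those of Hommel (1986) for all $j\ge9$, by a factor of about $3.6$ at $j=10^4$ and $5.3$ at $j=10^6$.

**6. Concluding Remarks.** For $k$ false rejections to occur, local tests of every size must reject together. The usual closure argument uses only one of these rejections. Using all of them removes the dependence on $n$ from the Simes correction and gives the sharp constants $e$ and $\gamma_k$.

This is consistent with the complete class results of Goeman et al. (2021). For our level $\alpha$ procedures, the regions $E_m$ are themselves level $\alpha$ tests, although the regions $B_m$ need not be. Our guarantee concerns the $k$-FWER for a fixed $k$. It does not extend to the simultaneous bounds on all false discovery proportions that one would compute from the $B_m$.

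The constants are the best that hold for all $n$, and Theorem 4.1(i) shows that smaller ones are available for each fixed $n$. We do not claim that the procedures are admissible, or that they dominate the Lehmann–Romano procedure when both have level $\alpha$. It remains open whether the capping in Theorem 5.1 also works for $r<k$, with $\gamma_{k,r}$ in place of $e$.
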